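# A SHORT PROOF OF ASYMPTOTIC NORMALITY, WITH CORRECTED SCALING, FOR THE GENERALIZED BERNSTEIN DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

For a Lipschitz density on $[0,1]$ and an interior point at which it is positive, we give a short proof that the generalized Bernstein density estimator is asymptotically normal with scaling $n^{1/2}m^{-1/4}$, provided $s_m=o(m^{1/2})$, $m^{1/2}=o(n)$ and $n=o(m^{3/2})$. We also show that the version stated by Prakasa Rao (2005), which has an extra factor $s_m^{1/2}$, holds under his hypotheses if and only if $s_m=1$ eventually.

**Key Words:** Generalized Bernstein Polynomial; Density Estimation; Asymptotic Normality; Gaussian Kernel

## 1. INTRODUCTION

Prakasa Rao (2005) used the polynomials of Cao (1997) to estimate a density $f$ on $[0,1]$ from $n$ observations. His estimator $\hat f_{n,m}$ depends on two positive integers $m$ and $s_m$. For $s_m=1$ it is the estimator of Vitale (1975) and Babu et al. (2002). His main result is Theorem 4.3, on which his claim of a faster rate of convergence rests. It asserts that, if $f$ is Lipschitz, $0<x<1$, $f(x)>0$ and

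$$
s_m m^{-1/2}\to0,\qquad n^{-1}(m/s_m)^{3/4}\to0,\qquad ns_m m^{-3/2}\to0, \tag{1.1}
$$

then

$$
n^{1/2}s_m^{1/2}m^{-1/4}\big(\hat f_{n,m}(x)-f(x)\big)\xrightarrow{L}N(0,\gamma(x)),\qquad \gamma(x)=\frac{f(x)}{\sqrt{4\pi x(1-x)}}. \tag{1.2}
$$

**This assertion is false as stated, so we prove a corrected form.** The factor $s_m^{1/2}$ has to be deleted, and the middle condition in (1.1) has to be replaced by $nm^{-1/2}\to\infty$. The last condition can then be weakened to $nm^{-3/2}\to0$. Section 3 gives the proof. Section 4 shows that nothing true is lost: under (1.1), the corrected theorem covers every case in which any scaling of $\hat f_{n,m}(x)-f(x)$ has the limit $N(0,\gamma(x))$.

## 2. PRELIMINARIES

Write $\|g\|=\sup_{0\le y\le1}|g(y)|$, $s=s_m$ and $M=m+s-1$. Let

$$
b_k(m,x)=\binom mk x^k(1-x)^{m-k},\qquad 0\le k\le m,
$$

and put $b_k(m,x)=0$ for all other integers $k$. The generalized Bernstein polynomial of $g$ is

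$$
C_mg(x)=\sum_{k=0}^m\Big\{\frac1s\sum_{j=0}^{s-1}g\Big(\frac{k+j}{M}\Big)\Big\}b_k(m,x).
$$

Limits are taken along an arbitrary sequence of pairs $(m,n)$ with $m,n\to\infty$. We fix $x\in(0,1)$, put $v=x(1-x)$, and let $\varphi$ be the $N(0,v)$ density. This function is bounded and Lipschitz, and $\int\varphi^2=(4\pi v)^{-1/2}$.

We need two textbook facts. The first is the de Moivre–Laplace local theorem. We include its standard proof (cf. Feller (1971), Section XV.5).

**Theorem 2.1** — *Let $u_k=(k-(m-1)x)/\sqrt m$. Then*

$$
\sup_{k\in\mathbb Z}\big|\sqrt m\,b_k(m-1,x)-\varphi(u_k)\big|\to0 .
$$

**Proof:** Let $\chi(t)=e^{-itx}(1-x+xe^{it})$. By Fourier inversion, the supremum is at most

$$
\frac1{2\pi}\int_{\mathbb R}\Big|\chi(t/\sqrt m)^{m-1}I_{\{|t|\le\pi\sqrt m\}}-e^{-vt^2/2}\Big|\,dt .
$$

The integrand tends to zero because $\chi(t)=1-vt^2/2+o(t^2)$. For $m\ge2$ it is at most $2e^{-vt^2/\pi^2}$, because $|\chi(t)|^2=1-4v\sin^2(t/2)\le e^{-4vt^2/\pi^2}$ on $[-\pi,\pi]$. Dominated convergence applies. ∎

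The second is the central limit theorem for small bounded summands, for which Lindeberg's condition holds trivially (cf. Billingsley (1986), Theorem 27.2).

**Theorem 2.2** — *Let the rows $W_{n1},\dots,W_{nn}$ of a triangular array consist of independent random variables with mean zero. If $\sum_i\operatorname{Var}W_{ni}\to\sigma^2\in(0,\infty)$ and $|W_{ni}|\le c_n$ for constants $c_n\to0$, then $\sum_iW_{ni}\xrightarrow{L}N(0,\sigma^2)$.*

For $s=1$, the usual proof of asymptotic normality expands the variance over the cells of a histogram. It then finds the asymptotics of $\sum_kb_k^2(m-1,x)$ and bounds the error made in replacing each cell probability by $f(x)/m$. See Babu et al. (2002), Ouimet (2021) and, for a recent evaluation of that sum by dominated convergence, Fathallah (2026, Appendix A). For $s>1$ the cells overlap, and the expansion becomes a double sum of covariances. Kakizawa (2011) studied the bias and variance of a rescaled estimator with general $s$. We have not seen the full text of that paper, so we make no comparison with its proofs and claim no priority for the corrected variance or limit law.

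Our proof does not expand the variance. We compare the weight given to one observation with a Gaussian kernel, and this single estimate yields both hypotheses of Theorem 2.2 for every $s=o(\sqrt m)$. No sums of squared binomial probabilities, covariances or third moments occur.

Local limit theorems were applied to smoothed histograms by Gawronski and Stadtmüller (1981). Approximation by kernel estimators was used to obtain strong laws by Gawronski (1985); see the survey in Ouimet (2021). The kernel calculation (3.5) is that of Parzen (1962). The representation of the mean used for (3.6) appears, for $s=1$, in Fathallah (2026).

## 3. ASYMPTOTIC NORMALITY OF THE DENSITY ESTIMATOR

Let $X_1,\dots,X_n$ be an i.i.d. sample from a density $f$ vanishing outside $[0,1]$, and let $F_n$ be its empirical distribution function. Assume that $f$ is bounded, that it is continuous and positive at $x$, and that $s=o(\sqrt m)$.

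The estimator $\hat f_{n,m}$ is the derivative of $C_mF_n$. On differentiating, the sums over $j$ telescope and leave

$$
\hat f_{n,m}(x)=\frac ms\sum_{k=0}^{m-1}\Big[F_n\Big(\frac{k+s}M\Big)-F_n\Big(\frac kM\Big)\Big]b_k(m-1,x)=\frac1n\sum_{i=1}^nK_m(X_i),
$$

where

$$
K_m(y)=\frac1s\sum_{My-s\le k<My}m\,b_k(m-1,x). \tag{3.1}
$$

Each $k\in\{0,\dots,m-1\}$ contributes on a subinterval of $[0,1]$ of length $s/M$. Hence

$$
K_m\ge0,\qquad\int_0^1K_m(y)\,dy=\frac mM\le1. \tag{3.2}
$$

We compare $K_m$ with the Gaussian kernel $G_m(y)=\sqrt m\,\varphi(\sqrt m(y-x))$. Let $0\le y\le1$. The sum (3.1) runs over exactly $s$ integers $k$, so it is an average. For each of these integers,

$$
\big|u_k-\sqrt m(y-x)\big|=\frac{|(k-My)+(s-1)y+x|}{\sqrt m}\le\frac s{\sqrt m}\to0 .
$$

By Theorem 2.1 and the Lipschitz property of $\varphi$, every term $m\,b_k(m-1,x)$ of the average equals $G_m(y)+o(\sqrt m)$, uniformly in $k$ and $y$. Therefore

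$$
\|K_m-G_m\|=o(\sqrt m),\qquad\text{and in particular}\qquad\|K_m\|=O(\sqrt m). \tag{3.3}
$$

Both kernels are nonnegative and have integral at most one, so

$$
\big|EK_m^2(X_1)-EG_m^2(X_1)\big|\le\|K_m-G_m\|\,\|f\|\int_0^1(K_m+G_m)\,dy=o(\sqrt m). \tag{3.4}
$$

A change of variable and dominated convergence give

$$
m^{-1/2}EG_m^2(X_1)=\int_{\mathbb R}\varphi^2(u)\,f\Big(x+\frac u{\sqrt m}\Big)du\to\gamma(x). \tag{3.5}
$$

Since $0\le EK_m(X_1)\le\|f\|$ by (3.2), we conclude that $m^{-1/2}\operatorname{Var}K_m(X_1)\to\gamma(x)$.

Thus the variances of

$$
W_{ni}=n^{-1/2}m^{-1/4}\big(K_m(X_i)-EK_m(X_i)\big),\qquad1\le i\le n,
$$

add up to $\gamma(x)+o(1)$. By (3.3), these variables are bounded by a constant times $n^{-1/2}m^{1/4}$. Theorem 2.2 now proves the corrected form of Theorem 4.2 of Prakasa Rao (2005).

**Theorem 3.1** — *Let $f$ be a bounded density on $[0,1]$ which is continuous and positive at $x\in(0,1)$. If $s_mm^{-1/2}\to0$ and $nm^{-1/2}\to\infty$, then*

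$$
n^{1/2}m^{-1/4}\big(\hat f_{n,m}(x)-E\hat f_{n,m}(x)\big)\xrightarrow{L}N(0,\gamma(x)).
$$

It remains to bound the bias when $f$ is Lipschitz on $[0,1]$, with constant $\Lambda$ say. Let $B$ be binomial with parameters $(m-1,x)$, and let $U$ be uniform on $(0,1)$ and independent of $B$. By (3.1), $(M/m)K_m$ is the density of $V=(B+sU)/M$. Hence $E\hat f_{n,m}(x)=(m/M)Ef(V)$. Since

$$
M(V-x)=(B-EB)+s(U-x)\qquad\text{and}\qquad\operatorname{Var}B\le m,
$$

we have $E|V-x|\le(\sqrt m+s)/M$. Consequently

$$
\big|E\hat f_{n,m}(x)-f(x)\big|\le\Lambda\,\frac{\sqrt m+s}M+\|f\|\,\frac{s-1}M=O(m^{-1/2}). \tag{3.6}
$$

After multiplication by $n^{1/2}m^{-1/4}$, the bias is $O\big((nm^{-3/2})^{1/2}\big)$. Together with Theorem 3.1, this completes the proof of the main result.

**Theorem 3.2** — *Let $f$ be a Lipschitz density on $[0,1]$, and let $0<x<1$ with $f(x)>0$. If $s_mm^{-1/2}\to0$, $nm^{-1/2}\to\infty$ and $nm^{-3/2}\to0$, then*

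$$
n^{1/2}m^{-1/4}\big(\hat f_{n,m}(x)-f(x)\big)\xrightarrow{L}N(0,\gamma(x)).
$$

**Remarks:** The proof shows why $s_m$ is absent from the limit. The binomial weights vary on a scale of $\sqrt m$ indices, so averaging $o(\sqrt m)$ consecutive weights has no first order effect. The extra factor in (1.2) comes from the formula for $\operatorname{Var}(Y_{1,m})$ in Section 4 of Prakasa Rao (2005). That formula treats the intervals $(k/M,(k+s)/M]$ as disjoint, whereas neighbouring intervals overlap as soon as $s>1$.

## 4. RATE OF CONVERGENCE

This section shows that both corrections are forced. It is not needed for the proof above.

**Theorem 4.1** — *Let $f$ be a Lipschitz density on $[0,1]$, and let $0<x<1$ with $f(x)>0$. Suppose that $s_mm^{-1/2}\to0$ and $nm^{-3/2}\to0$. For positive constants $a_{m,n}$, the convergence*

$$
a_{m,n}\big(\hat f_{n,m}(x)-f(x)\big)\xrightarrow{L}N(0,\gamma(x)) \tag{4.1}
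$$

*holds if and only if $nm^{-1/2}\to\infty$ and $a_{m,n}n^{-1/2}m^{1/4}\to1$.*

**Proof:** Sufficiency follows from Theorem 3.2.

Conversely, assume (4.1). Its left side is at least $-a_{m,n}f(x)$, while the limit law is unbounded below. Hence $a_{m,n}\to\infty$. It follows that $\hat f_{n,m}(x)\to f(x)$ in probability, and so

$$
E\exp\{-\hat f_{n,m}(x)\}\to e^{-f(x)}. \tag{4.2}
$$

Put $Y=K_m(X_1)$. For $u\ge0$ we have $e^{-u}\ge1-u+u^2/(2+u)$, which is a rearrangement of $\tanh(u/2)\le u/2$. Therefore

$$
Ee^{-Y/n}\ge1-\frac1n\Big(EY-\frac{EY^2}{2n+\|K_m\|}\Big).
$$

By (3.3)–(3.6), none of which involves $n$, we have $\|K_m\|=O(\sqrt m)$, $EY^2\sim\gamma(x)\sqrt m$ and $EY\to f(x)$. Suppose that $n=O(\sqrt m)$ along a subsequence. Then $EY^2/(2n+\|K_m\|)$ is eventually at least some $\eta>0$ along it. On that subsequence,

$$
\liminf E\exp\{-\hat f_{n,m}(x)\}=\liminf\big(Ee^{-Y/n}\big)^n\ge e^{-f(x)+\eta},
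$$

contrary to (4.2). Hence $nm^{-1/2}\to\infty$, and Theorem 3.2 applies.

Finally, let $c\in[0,\infty]$ be a limit point of $a_{m,n}n^{-1/2}m^{1/4}$. By Theorem 3.2, along the corresponding subsequence the left side of (4.1) is not tight if $c=\infty$, and tends to $N(0,c^2\gamma(x))$ otherwise. Thus $c=1$. ∎

**Corollary 4.2** — *Let $f$ and $x$ be as in Theorem 4.1, and assume (1.1). Then (1.2) holds if and only if $s_m=1$ eventually. The same is true if $s_m^{1/2}$ in (1.2) is replaced by any other fixed nonzero power of $s_m$.*

**Proof:** Condition (1.1) implies the hypotheses of Theorem 4.1. By that theorem, the convergence forces the integers $s_m$ to tend to $1$. Conversely, if $s_m=1$ eventually, then (1.1) gives $nm^{-3/4}\to\infty$, and Theorem 3.2 applies. ∎

**Remarks:** Take $f$ uniform on $[0,1]$, $m=n$ and $s_m=2$. Then (1.1) holds, but the left side of (1.2) tends to $N(0,2\gamma(x))$. By Theorem 3.1, the same example contradicts Theorem 4.2 of Prakasa Rao (2005).

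If $s_m=O(m^{1/3})$, then (1.1) implies $nm^{-1/2}\to\infty$, so only the scaling needs correction. For larger $s_m$ this implication can fail. The choice $m=n^2$, $s_m=\lfloor m^{2/5}\rfloor$ satisfies (1.1) and has $nm^{-1/2}=1$, so no constants $a_{m,n}$ give (4.1).
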